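# Sharp Costs of Random-Time Sampling for Non-Reversible MCMC Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenthal (2003) showed that a reversible Markov chain with good asymptotic variance converges quickly in distribution when run for a binomial number of steps. We determine what replaces this theorem without reversibility. The number of steps is random and independent of the chain, and its mean is the cost. Convergence is measured in $L^2$ operator norm, and estimation quality by the singular value gap $\gamma$.

An explicit compound Poisson time, depending only on an integer $t$, gives error at most $12e^{-t\gamma}$ for every chain, at cost at most $\frac2\pi t\log t+t$. No time with this guarantee costs less than $\frac2\pi t\log t-O(t)$. An integral test identifies the rates that one sampling distribution of finite mean can guarantee for all chains. If a lower bound $\gamma\le 1/2$ on the gap is known, the least cost of guaranteeing error $e^{-\ell}$, as $\ell\to\infty$, is
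$$\frac{1+O(\gamma)}{\gamma}\Big[\frac{4\ell}{\pi}+(\alpha+o(1))\Big(\frac{16\ell}{\pi}\Big)^{1/3}\Big],$$
where $-\alpha$ is the first zero of the Airy function.

## 1. Introduction.

Let $X_0,X_1,\ldots$ be a Markov chain Monte Carlo (MCMC) algorithm with transition kernel $P$ and stationary distribution $\nu$. (We keep the letter $\pi$ for the number.) Averages along the chain may be accurate long before the law of $X_n$ is close to $\nu$, as happens when the chain is nearly periodic. One remedy is to report $X_T$, where $T$ is drawn independently of the chain from a distribution $\mu$ on $\{0,1,2,\ldots\}$. This gives the sampled kernel $P^\mu=\sum_k\mu\{k\}P^k$, at a cost of $m(\mu)=\mathbf E\,T$ steps.

Write $P_0$ and $P_0^\mu$ for the restrictions of these operators to the space $L^2_0(\nu)$ of complex mean-zero functions, and set
$$\gamma(P)=\inf\{\|(I-P)u\| : u\in L^2_0(\nu),\ \|u\|=1\}.$$
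For reversible $P$, this is the quantity $interval(P)$ of Rosenthal (2003), which controls asymptotic variances. His Theorem 3 states that, for reversible $P$ and $\mu=\mathrm{Binomial}(2t,1/2)$,
$$\|P_0^\mu\|=\big(1-\gamma(P)/2\big)^{2t}\le e^{-t\gamma(P)}. \tag{1}$$
This costs $t$ steps and needs no information about $P$. We ask what the same conclusion costs when $P$ need not be reversible.

Several later papers bear on the question. Hermon and Peres (2017) compare averaged, lazy and continuous-time chains in total variation, assuming reversibility. Hermon (2023) studies a relaxation time for non-reversible chains defined through geometric times. Chatterjee (2025) shows that $\gamma(P)$ governs the accuracy of empirical averages for every finite chain, and Xu (2026) extends this to general state spaces. Without reversibility, the binomial time only gives $(1-\gamma(P)^2/4)^t$ (Xu, 2026, Remark 4).

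The closest result we know is that of Eberle and Lörler (2026, Theorem 7 and Corollary 9), in continuous time. They add $\lceil\ell\rceil$ independent uniform times to reach error $e^{-\ell}$, at a mean cost of $e\lceil\ell\rceil/\gamma$. Their time is tuned to the accuracy sought. Related random times are used for unitary evolutions by Boixo, Knill and Somma (2009).

We prove three results, each with a converse covering all sampling distributions.

1. The bound (1), up to a constant factor, holds for all chains at once at cost $\frac2\pi t\log t+O(t)$, and not for less (Theorem 3).
2. Some $\mu$ of finite mean gives every chain a convergence rate of at least $\rho(\gamma(P))$, for a given non-decreasing $\rho$, exactly when $\rho(\gamma)/\gamma^2$ is integrable at $0$ (Theorem 4).
3. For tuned times and small error, the constant $e$ above can be lowered to $4/\pi$. This constant is optimal as $\gamma\to0$, and in that limit we also find the next term (Theorem 6).

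All proofs are in the Appendix.

## 2. A motivating example.

Let $P$ move from $x$ to $x+1$ on $\mathbf Z/D\mathbf Z$, with $\nu$ uniform. Centred sums along this chain stay bounded, so every asymptotic variance is zero. Yet for large $D$ the chain clearly needs many steps. Thus asymptotic variance alone cannot control distributional convergence in the non-reversible case. The gap $\gamma(P)=2\sin(\pi/D)$ does record the correct time scale $D$.

For $\mu=\mathrm{Binomial}(2t,1/2)$ we have
$$\|P_0^\mu\|=\cos(\pi/D)^{2t}=\big(1-\gamma(P)^2/4\big)^t.$$
So the binomial modification needs order $D^2$ steps. A time uniform on $\{0,\ldots,D-1\}$ gives an exact sample, but requires knowing $D$. The time in Theorem 3 below makes no use of $D$, and its error is small once its mean is a large multiple of $D\log D$.

## 3. The singular value gap of P.

We first recall why $\gamma(P)$ is the natural hypothesis. For a finite chain in stationarity and a function $u$ of unit variance, Chatterjee (2025, Theorem 1.2) proves that
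$$\mathbf{Var}\Big(\frac1n\sum_{i=0}^{n-1}u(X_i)\Big)\le\frac4{n\gamma(P)}.$$
He also proves that the worst such variance is bounded away from zero when $n<1/(3\gamma(P))$.

The gap limits every random time as well. Since $\|(I-P^k)u\|\le k\|(I-P)u\|$, we always have $\|P_0^\mu\|\ge1-m(\mu)\gamma(P)$.

Bounds on $\|P_0^\mu\|$ give bounds in total variation. If the initial law $\nu_0$ has a density in $L^2(\nu)$, then by Cauchy–Schwarz,
$$\|\nu_0P^\mu-\nu\|_{TV}\le\tfrac12\,\Big\|\frac{d\nu_0}{d\nu}-1\Big\|\;\|P_0^\mu\|. \tag{2}$$

The next two propositions reduce our questions to questions about the generating function $f_\mu(z)=\sum_k\mu\{k\}z^k$. Write $r(\cdot)$ for spectral radius, and put
$$E_\gamma=\{z\in\mathbf C:|z|\le1,\ |1-z|\ge\gamma\},\qquad K=2+2/\sqrt3<3.16 .$$
The first proposition is an application of a theorem of Badea, Beckermann and Crouzeix (2009).

**Proposition 1.** *If $\gamma(P)\ge\gamma>0$, then $\|P_0^\mu\|\le K\max_{z\in E_\gamma}|f_\mu(z)|$ for every $\mu$.*

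For lower bounds we need actual Markov chains. For $D\ge3$, let $\Delta_D$ be the closed triangle with vertices $0$, $1$ and $e^{2\pi i/D}$.

**Proposition 2.** *For each $z\in\Delta_D\setminus\{1\}$ there is an irreducible chain $P$ on $D$ states such that $\gamma(P)=|1-z|$, and $r(P_0^\mu)\ge|f_\mu(z)|=|f_\mu(\bar z)|$ for every $\mu$.*

## 4. Modifications which need no tuning.

Fix an integer $t\ge1$. Let $N_1,\ldots,N_t$ be independent, and define
$$T=\sum_{k=1}^t kN_k,\qquad N_k\sim\mathrm{Poisson}\Big(\frac{8t}{\pi(4k^2-1)}\Big). \tag{3}$$
Like the binomial time, $T$ is easy to simulate and depends only on $t$.

**Theorem 3.** *(a) The law $\mu$ of (3) has $m(\mu)\le\frac2\pi t\log t+t$. For every Markov kernel $P$ with a stationary distribution,*
$$\|P_0^\mu\|\le12\,e^{-t\gamma(P)} .$$

*(b) Let $A\ge1$. If a distribution $\mu$ satisfies $r(P_0^\mu)\le Ae^{-t\gamma(P)}$ for all finite irreducible chains $P$, then*
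$$m(\mu)\ge\frac2\pi\,t\,\big(\log t-1-\log\log(eA)\big).$$

Thus dropping reversibility from (1) multiplies the cost by $\frac2\pi\log t+O(1)$. The leading term is unchanged even if the prefactor $A$ may grow like a power of $t$.

Rosenthal's theorem can also be read as a statement about a single sampled kernel, which is then iterated: for $\mu=\mathrm{Binomial}(2,1/2)$, the convergence rate of $P^\mu$ is at least $\gamma(P)$. We next find all the statements of this form that hold without reversibility.

**Theorem 4.** *Let $\rho:(0,1]\to[0,\infty)$ be non-decreasing, and put $I(\rho)=\int_0^1\rho(x)x^{-2}\,dx$.*

*(a) If $r(P_0^\mu)\le e^{-\rho(\gamma(P))}$ for all finite irreducible $P$ with $\gamma(P)\le1$, then $m(\mu)\ge\frac2\pi I(\rho)$.*

*(b) If $I(\rho)<\infty$, there is a distribution $\mu$ with $m(\mu)\le4\,(I(\rho)+\rho(1))$ such that, whenever $0<\gamma\le1$ and $\gamma(P)\ge\gamma$,*
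$$r(P_0^\mu)\le e^{-\rho(\gamma)}\qquad\text{and}\qquad\|(P_0^\mu)^j\|\le Ke^{-j\rho(\gamma)}\quad(j\ge1).$$

For instance, the rate $\gamma/\log^2(e/\gamma)$ can be guaranteed with finite mean, while no positive multiple of $\gamma/\log(e/\gamma)$ can. The constant $2/\pi$ in (a) is best possible, as Theorem 3(a) shows with $\rho(x)=(tx-\log12)_+$.

**Remark 5.** The reversible guarantee need not be given up. Apply Theorem 4(b) to $\rho(x)=cx/\log^2(e/x)$, and convolve the result with $\mathrm{Binomial}(2,1/2)$. The mean is at most $1+8c$, where $c>0$ is as small as we please. The two sampled kernels are commuting contractions. Hence $t$ iterations satisfy the upper bound in (1) for reversible chains, and the bound of Theorem 4(b) for all chains.

## 5. Convergence bounds when the gap is known.

Suppose now that we know a lower bound $\gamma$ on the gap and want error $e^{-\ell}$. The least possible cost is
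$$n^*(\gamma,\ell)=\inf\big\{m(\mu):\ \|P_0^\mu\|\le e^{-\ell}\text{ for all }P\text{ with }\gamma(P)\ge\gamma\big\}.$$
Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
$$\Phi(\ell)=\frac{4\ell}\pi+\alpha\Big(\frac{16\ell}\pi\Big)^{1/3}.$$

**Theorem 6.** *Let $0<\gamma\le1/2$.*

*(a) For every $\ell>0$,*
$$\Big(\frac1\gamma-\frac34\Big)\frac{4\ell}\pi\ \le\ n^*(\gamma,\ell)\ \le\ \frac1\gamma\Big(\frac4\pi(\ell+3)+10(\ell+3)^{1/3}\Big).$$

*(b) As $\ell\to\infty$, uniformly in $\gamma$,*
$$\Big(\frac1\gamma-\frac34\Big)\big(\Phi(\ell)-o(\ell^{1/3})\big)\ \le\ n^*(\gamma,\ell)\ \le\ \frac1\gamma\big(\Phi(\ell)+o(\ell^{1/3})\big).$$

*The lower bounds remain valid if we require only that $r(P_0^\mu)\le e^{-\ell}$, and only for finite irreducible chains.*

In particular, $\gamma\,n^*(\gamma,\ell)=\Phi(\ell)+o(\ell^{1/3})$ when $\ell\to\infty$ and $\gamma\ell^{2/3}\to0$. For reversible chains with small gap, (1) gives a cost of about $\ell/\gamma$. So at high accuracy, knowing the gap reduces the price of non-reversibility from a logarithm to the factor $4/\pi$.

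We now describe the distributions behind the upper bounds. For $0<\beta<\pi/2$, put
$$\tau=\tan\frac\beta2,\qquad b=\frac1{\pi\tau},\qquad\kappa=\frac{1+\tau^2}{4\tau^2},$$
$$W(\zeta)=\frac4\pi\arctan\frac{1-\zeta}{\tau(1+\zeta)}\quad(|\zeta|<1),\qquad w(\zeta)=1+\kappa\,(\zeta-2+\zeta^{-1}). \tag{4}$$
Take $\sin\beta=\gamma/2$, a number $a>0$, and a non-zero real polynomial $S$ with $S(0)=0$. Define
$$C(\zeta)=w(\zeta)S(\zeta)e^{-aW(\zeta)/2}=\sum_{k\ge0}c_k\zeta^k,\qquad\mu\{k\}=\frac{c_k^2}{\sum_jc_j^2}. \tag{5}$$
The exponential makes $f_\mu$ small on $E_\gamma$, the factor $wS$ controls the mean, and squaring makes the weights non-negative. For part (a) we use $a=\ell+3$ and
$$S(\zeta)\propto\sum_{k=0}^M\sin^2(\pi k/M)\,\zeta^k,\qquad M=\lceil15a^{1/3}/\gamma\rceil. \tag{6}$$

## 6. Examples.

**Example 1.** *A walk on the torus.*

On $(\mathbf Z/D\mathbf Z)^2$, step up with probability $1-1/\sqrt2$, and to the right otherwise. Chatterjee (2025, Theorem 2.5) shows that $\gamma(P)$ has order $D^{-4/3}$. After a $\mathrm{Binomial}(2t,1/2)$ number of steps, each coordinate of the displacement has variance $O(t)$. So the binomial modification needs at least order $D^2$ steps to converge from a point.

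A point mass has $\|d\nu_0/d\nu-1\|\le D$. By (2) and Theorem 3, the time (3) achieves any fixed total variation accuracy once its mean is a large multiple of $D^{4/3}\log^2D$. The time itself uses neither the gap nor the period.

**Example 2.** *Continuous time.*

Consider a Markov process whose semigroup is strongly continuous on $L^2(\nu)$. Suppose its generator satisfies $\|\mathcal Lu\|\ge s\|u\|$, with $s>0$, for all mean-zero $u$ in its domain. This is the setting of Eberle and Lörler (2026).

Observing the process after independent exponential times of mean $h$ gives the kernel $P=(I-h\mathcal L)^{-1}$. If $g$ has mean zero and $u=Pg$, then $(I-P)g=-h\mathcal Lu$ and $\|g\|\le(1/s+h)\|\mathcal Lu\|$. Hence $\gamma(P)\ge hs/(1+hs)$.

Take $h=1/(s\ell)$ and apply Theorem 6(b). We obtain an independent random time with $L^2$ error at most $e^{-\ell}$ and mean at most $(\Phi(\ell)+o(\ell^{1/3}))/s$. As $\ell\to\infty$, this improves on their cost $e\lceil\ell\rceil/s$ by the factor $e\pi/4\approx2.13$.

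## 7. Discussion and Conclusion.

Accurate empirical averages can be converted into fast distributional convergence without reversibility, and Theorems 3 and 6 give the cost of doing so. If no tuning is possible, (3) is a simple replacement for the binomial time. If the gap is known to exceed a small $\gamma$ and high accuracy is needed, (5) is asymptotically optimal. At moderate accuracy, the explicit bound of Theorem 6(a) can be worse than the bound for sums of uniform times.

Our lower bounds concern the worst case over chains, and times independent of the chain. A particular chain, or a rule which looks at the states visited, may do better. We have not determined the $O(t)$ term in Theorem 3. For fixed $\gamma$, we have located the growth rate of $n^*(\gamma,\ell)$ in $\ell$ only between $\frac4\pi(\frac1\gamma-\frac34)$ and $\frac4{\pi\gamma}$.

## Appendix: Proofs

**Proof of Proposition 1.** The operator $I-P_0$ is bounded below, so it is injective with closed range. A Hilbert space contraction has the same fixed vectors as its adjoint, so the range is also dense. Hence $\|(I-P_0)^{-1}\|\le1/\gamma$ (cf. Xu, 2026, Lemma 2).

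We apply Theorem 1.1 of Badea, Beckermann and Crouzeix (2009) to the discs $\{|z|\le1\}$ and $\{|z-1|\ge\gamma\}\cup\{\infty\}$ of the Riemann sphere. It says that if $\|B\|\le1$ and $\|(B-I)^{-1}\|\le1/\gamma$, then $\|p(B)\|\le K\max_{E_\gamma}|p|$ for every polynomial $p$. (The degenerate case $\gamma=2$ follows by letting $\gamma\uparrow2$.) Take $B=P_0$, and let $p$ run through the partial sums of $f_\mu$. These converge uniformly on the closed disc, and in norm at $P_0$. ∎

**Proof of Proposition 2.** Let $\omega=e^{2\pi i/D}$, and write $z=p+q\omega$ with $p,q\ge0$ and $p+q\le1$. On $\mathbf Z/D\mathbf Z$, let the chain hold with probability $p$, add $1$ with probability $q$, and otherwise move to a uniform state. It is irreducible since $p<1$, and its stationary law is uniform.

The non-trivial characters form an orthonormal eigenbasis for $P_0$, with eigenvalues $p+q\omega^j$ for $1\le j\le D-1$. The distance $|1-p-q\omega^j|$ is smallest at $j=1$, so $\gamma(P)=|1-z|$. Also $f_\mu(z)$ is an eigenvalue of $P_0^\mu$. ∎

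**Proof of Theorem 3.** (a) We use the identity $\sum_{k>j}(4k^2-1)^{-1}=1/(4j+2)$ for $j\ge0$. First,
$$m(\mu)=\frac{2t}\pi\sum_{k=1}^t\Big(\frac1k+\frac1{k(4k^2-1)}\Big)\le\frac{2t}\pi\Big(\log t+\frac32\Big)\le\frac2\pi t\log t+t .$$
Next, the function
$$U(z)=\frac8\pi\sum_{k\ge1}\frac{1-\operatorname{Re}z^k}{4k^2-1}$$
is harmonic in the unit disc and continuous on its closure. The Fourier series of $|\sin(\theta/2)|$ shows that $U(z)=|1-z|$ on the unit circle. Since $|1-z|$ is subharmonic, $U(z)\ge|1-z|$ throughout the disc. Therefore
$$-\log|f_\mu(z)|=\frac{8t}\pi\sum_{k=1}^t\frac{1-\operatorname{Re}z^k}{4k^2-1}\ge tU(z)-\frac{8t}{\pi(2t+1)}\ge t|1-z|-\frac4\pi .$$
Since $Ke^{4/\pi}<12$, Proposition 1 gives the claim when $\gamma(P)>0$. It is trivial when $\gamma(P)=0$.

(b) Put $c=\log(eA)$. We may assume $t>c$, since otherwise the stated bound is negative. As $r(P_0^\mu)\le1$, Theorem 4(a), proved next, applies with $\rho(x)=(tx-c)_+$. For this function $I(\rho)=t\log(t/c)-t+c$, and the result follows. ∎

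**Proof of Theorem 4.** (a) We may assume $m(\mu)<\infty$. Fix $0<\phi<\pi/2$, and let
$$z=\frac{1+e^{2i\phi}}2=e^{i\phi}\cos\phi,\qquad\text{so that }|1-z|=\sin\phi.$$
The integer $D=\lceil\pi/\phi\rceil\ge3$ satisfies $\pi/D\le\phi\le2\pi/D$. Thus $|z|\le\cos(\pi/D)$ and $0\le\arg z\le2\pi/D$, which puts $z$ in $\Delta_D$. By Proposition 2, the function $F(\zeta)=f_\mu((1+\zeta)/2)$ satisfies
$$\log|F(e^{i\theta})|\le-\rho\big(|\sin(\theta/2)|\big),\qquad0<|\theta|<\pi .$$
For $0<x<1$, Jensen's inequality gives $F(x)\ge((1+x)/2)^{m(\mu)}$. Bounding the subharmonic function $\log|F|$ by its Poisson integral, we get
$$m(\mu)\log\frac2{1+x}\ \ge\ \frac1{2\pi}\int_{-\pi}^\pi\frac{1-x^2}{|e^{i\theta}-x|^2}\,\rho\big(|\sin(\theta/2)|\big)\,d\theta .$$
Divide by $1-x$ and let $x\uparrow1$. By Fatou's lemma,
$$\frac{m(\mu)}2\ge\frac1\pi\int_0^{\pi/2}\frac{\rho(\sin\phi)}{\sin^2\phi}\,d\phi\ge\frac{I(\rho)}\pi .$$

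(b) Replacing $\rho$ by its right-continuous version, with the same value at $1$, can only increase it and leaves $I(\rho)$ unchanged. Since $I(\rho)<\infty$, we have $\rho(0+)=0$. So $\rho$ is the distribution function of a finite measure $d\rho$ on $(0,1]$.

Let $u_x$ be the generating function of the uniform law on $\{0,\ldots,\lceil4/x\rceil-1\}$. This law has mean at most $2/x$, and summing the geometric series gives $|u_x|\le1/2$ on $E_x$. Let $\mu$ be the compound Poisson law with
$$f_\mu(z)=\exp\Big(-2\int(1-u_x(z))\,d\rho(x)\Big).$$
Then $m(\mu)\le4\int x^{-1}d\rho(x)=4(\rho(1)+I(\rho))$.

For $z\in E_\gamma$, the real part of $1-u_x(z)$ is non-negative for all $x$, and is at least $1/2$ for $x\le\gamma$. So $|f_\mu(z)|\le e^{-\rho(\gamma)}$. Proposition 1, applied to the convolution powers of $\mu$, gives the norm bound. The spectral radius formula gives the other bound. ∎

We prepare for Theorem 6 by recording some properties of the functions in (4). The map $u=(1-\zeta)/(\tau(1+\zeta))$ sends the unit disc onto the right half-plane. On that half-plane $\arctan$ is holomorphic, and
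$$2\operatorname{Re}\arctan u=\arg(1-|u|^2+2i\operatorname{Re}u)\in(0,\pi).$$
Hence $0<\operatorname{Re}W<2$, and substituting for $u$ gives
$$\cot\Big(\frac\pi2\operatorname{Re}W(xe^{i\theta})\Big)=\frac{2x\cos\theta-(1+x^2)\cos\beta}{(1-x^2)\sin\beta},\qquad0\le x<1. \tag{7}$$
On the unit circle,
$$w=1-\kappa|1-\zeta|^2=\frac{\cos\theta-\cos\beta}{1-\cos\beta}.$$
So $\operatorname{Re}W$ has boundary value $0$ where $w>0$, and $2$ where $w<0$. Finally, differentiation gives
$$-\tfrac12\,\zeta W'(\zeta)=b/w(\zeta). \tag{8}$$

In the next lemma and its applications, integrals and norms of functions of $\zeta$ are taken over the unit circle, with respect to $d\theta/2\pi$. We write $v$ for the boundary value of $e^{-a\operatorname{Re}W}$. Thus $v=1$ where $w>0$, and $v=e^{-2a}$ where $w<0$.

**Lemma 7.** *Let $0<\gamma\le1/2$ and $\sin\beta=\gamma/2$. Let $\mu$ be given by (5), with $\|S\|=1$. Put*
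$$d=\kappa\|(1-\zeta)S\|^2,\qquad\delta=\kappa\|(1-\zeta)^2S\|,\qquad Z=\int vw^2|S|^2,$$
*and suppose $\delta<1$. Then $d\le\delta$, and*
$$\max_{E_\gamma}|f_\mu|\le\Big(\frac{1+\delta}{1-\delta}\Big)^2e^{-a},\qquad m(\mu)\le\frac1Z\int vw^2\operatorname{Re}(\zeta S'\overline S)+\frac{ab}{1-d}.$$

**Proof.** We have $d=\int(1-w)|S|^2$ and $\delta=\|(1-w)S\|$. So $d\le\delta$ and $\|wS\|\le1+\delta$. Let $J=\int w_+|S|^2$, so that $J\ge1-d$. The coefficients $c_k$ are real. Parseval's identity and Cauchy–Schwarz give
$$\sum_kc_k^2=Z\ge\int w_+^2|S|^2\ge J^2\ge(1-\delta)^2. \tag{9}$$

Let $z=x^2e^{i\phi}\in E_\gamma$, with $0<x<1$. Comparing Fourier coefficients,
$$Zf_\mu(z)=\frac1{2\pi}\int_{-\pi}^\pi C(xe^{i\theta})\,C(xe^{i(\phi-\theta)})\,d\theta . \tag{10}$$
Since $|1-z|\ge2\sin\beta\ge(1+x^2)\sin\beta$, we have
$$4x^2\cos^2(\phi/2)=(1+x^2)^2-|1-z|^2\le(1+x^2)^2\cos^2\beta .$$
It follows that, for every $\theta$,
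$$2x\big(\cos\theta+\cos(\phi-\theta)\big)\le4x|\cos(\phi/2)|\le2(1+x^2)\cos\beta .$$
So the cotangents (7) at the two points in (10) have a non-positive sum. Two angles in $(0,\pi)$ with this property add up to at least $\pi$. Hence the two values of $\operatorname{Re}W$ add up to at least $2$.

Since $wS$ is a polynomial, its $L^2$ norm on the circle of radius $x$ is at most $\|wS\|$. Cauchy–Schwarz in (10) now gives $Z|f_\mu(z)|\le e^{-a}\|wS\|^2$. With (9) and continuity, this proves the first bound.

By (8),
$$\zeta C'=(\zeta w'S+w\,\zeta S'+abS)\,e^{-aW/2}.$$
So $C$ and $C'$ are bounded in the disc. On the unit circle, $w$ is real and $\zeta w'$ is purely imaginary. Parseval's identity therefore gives
$$\sum_kkc_k^2=\int\operatorname{Re}(\zeta C'\overline C)=\int vw^2\operatorname{Re}(\zeta S'\overline S)+ab\int vw|S|^2 .$$
The last integral is at most $J$, and $J/Z\le1/J\le1/(1-d)$. ∎

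The second term of the lower bound comes from the following lemma. Its proof is a Gauss-type quadrature at the zeros of the Airy function. Such quadratures go back to de Branges (1968), and are a known tool for extremal problems about non-negative entire functions; see e.g. Carneiro, Ismoilov and Ramos (2024). We derive the formula we need directly. The facts about $\mathrm{Ai}$ and $\mathrm{Bi}$ are in Olver et al. (2010, Sections 9.2, 9.7 and 9.9).

**Lemma 8.** *Let $Y$ be an integrable real random variable. Suppose that, for all $s$ with $\operatorname{Re}s>0$, the expectation $\mathbf Ee^{-sY}$ exists and $|\mathbf Ee^{-sY}|\le|e^{s^3/12}|$. Then $\mathbf EY\ge\alpha$.*

**Proof.** *Step 1: smoothing.* The function $h(s)=e^{-s^3/12}\mathbf Ee^{-sY}$ is holomorphic in the right half-plane, continuous on its closure, and bounded by $1$. On the imaginary axis, $|\frac d{dy}h(iy)|\le\mathbf E|Y|+y^2/4$. So $k(s)=h(s)/(1+s)^2$ is Lipschitz on that axis.

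Apply the maximum principle for bounded holomorphic functions to the quotients $(k(s+iy)-k(s))/y$, for real $y\ne0$. It shows that $k'$ is bounded in the half-plane. Thus $h'(s)=O((1+|s|)^2)$ there.

Fix $\epsilon>0$, and let $G$ be an independent $\mathrm{Gamma}(6,1)$ variable. The Laplace transform of $Y+\epsilon G$ is $H(s)=e^{s^3/12}h(s)(1+\epsilon s)^{-6}$. The function $L=-H'-\alpha H$ satisfies
$$|L(s)|\le c_1(1+|s|)^{-4}\,|e^{s^3/12}|,\qquad\operatorname{Re}s>0. \tag{11}$$
Here and below, the positive constants $c_i$ may depend on $\epsilon$ and $Y$.

Both $H$ and $L$ have Gaussian decay on each line $\operatorname{Re}s=c>0$. By Fourier inversion, $Y+\epsilon G$ has a continuous density $p\ge0$, and
$$F(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=c}e^{sx}L(s)\,ds$$
equals $(x-\alpha)p(x)$ for real $x$. The function $F$ is entire and does not depend on $c$.

*Step 2: growth of $F$.* Let $x=Re^{i\phi}$ with $R\ge1$ and $0<\phi\le\pi$. Put $\xi=\frac23x^{3/2}$ and $s_0=-2i\sqrt x$. Then $|s_0|=2\sqrt R$ and $\operatorname{Re}s_0=2\sqrt R\sin(\phi/2)>0$. On the line $s=s_0+iy$,
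$$\operatorname{Re}(s^3/12+sx)=2\operatorname{Im}\xi-\tfrac14y^2\operatorname{Re}s_0 .$$
Integrate along this line using (11), treating $|y|\le\sqrt R$ and $|y|>\sqrt R$ separately. This gives
$$|F(x)|\le c_2\,e^{2\operatorname{Im}\xi}\big(R^{-3/2}+e^{-R^{3/2}\phi/(2\pi)}\big). \tag{12}$$

*Step 3: a companion function.* Define
$$Q(x)=1-i\,\frac{\mathrm{Bi}(-x)}{\mathrm{Ai}(-x)}=\frac{2e^{-i\pi/3}\mathrm{Ai}(e^{-i\pi/3}x)}{\mathrm{Ai}(-x)} .$$
Its poles are the zeros $\alpha=x_1<x_2<\cdots$ of $\mathrm{Ai}(-x)$, which are real and simple. Since the Wronskian of $\mathrm{Ai}$ and $\mathrm{Bi}$ is $1/\pi$, the residue at $x_j$ is $-i/(\pi\,\mathrm{Ai}'(-x_j)^2)$. Elsewhere on the real line, $\operatorname{Re}Q=1$.

Let $R\to\infty$ through values with $\frac23R^{3/2}\in\frac\pi4+\pi\mathbf Z$. On the upper semicircle of radius $R$, the standard expansion of $\mathrm{Ai}$ gives
$$|\mathrm{Ai}(e^{-i\pi/3}x)|\le c_3R^{-1/4}e^{-\operatorname{Im}\xi}.$$
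For $\pi/3\le\phi\le\pi$, the same expansion gives $|\mathrm{Ai}(-x)|\ge c_4R^{-1/4}e^{\operatorname{Im}\xi}$. For $0\le\phi\le\pi/3$, this lower bound follows from
$$\mathrm{Ai}(-x)=\pi^{-1/2}x^{-1/4}\big[\cos(\xi-\pi/4)+O(e^{\operatorname{Im}\xi}/|\xi|)\big],$$
because our choice of $R$ keeps $\xi-\pi/4$ at distance at least $\pi/2$ from the zeros of the cosine. Hence $|Q|\le c_5e^{-2\operatorname{Im}\xi}$ on the semicircle. By (12), the integral of $FQ$ over the semicircle is $O(R^{-1/2})$.

*Step 4: quadrature.* Apply Cauchy's theorem to $FQ$ on the upper half-disc, indented above each pole. Shrink the indentations and take real parts. We obtain
$$\int_{-R}^RF(x)\,dx=\sum_{x_j<R}\frac{F(x_j)}{\mathrm{Ai}'(-x_j)^2}+O(R^{-1/2}).$$
Each $F(x_j)=(x_j-\alpha)p(x_j)$ is non-negative. Letting $R\to\infty$ gives $\mathbf EY+6\epsilon-\alpha\ge0$, and $\epsilon$ was arbitrary. ∎

**Proof of Theorem 6.** *Upper bound in (a).* With $\sin\beta=\gamma/2$, we have
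$$b=\frac{1+\cos\beta}{\pi\sin\beta}\le\frac4{\pi\gamma},\qquad\kappa=\frac{1+\cos\beta}{2\sin^2\beta}\le\frac4{\gamma^2}. \tag{13}$$
Take $a=\ell+3$ and $S$ as in (6), normalised so that $\|S\|=1$. Before normalisation, the squares of the coefficients sum to $3M/8$. The function $\sin^2(\pi x/M)\mathbf 1_{[0,M]}(x)$ has a Lipschitz derivative, with constant $2\pi^2/M^2$. So the second differences of the coefficients are bounded by this constant, and at most $M+1$ of them are non-zero. Since $M\ge3$,
$$\delta\le\frac4{\gamma^2}\cdot\frac{2\pi^2}{M^2}\sqrt{\frac{8(M+1)}{3M}}\le\frac{150}{(\gamma M)^2}\le\frac23a^{-2/3}\le\frac13 .$$
By Proposition 1 and Lemma 7, $\|P_0^\mu\|\le4Ke^{-a}\le e^{-\ell}$ whenever $\gamma(P)\ge\gamma$.

The coefficients of $S$ are symmetric about $M/2$, so $\operatorname{Re}(\zeta S'\overline S)=\frac M2|S|^2$ on the circle. Also $1/(1-d)\le1+\frac32\delta\le1+a^{-2/3}$. Lemma 7 now gives
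$$m(\mu)\le\frac M2+\frac4{\pi\gamma}\big(a+a^{1/3}\big)\le\frac1\gamma\Big(\frac{4a}\pi+10a^{1/3}\Big).$$

*Upper bound in (b).* Take $a=\ell+3$ again, and put $\sigma=(ab\kappa)^{1/3}$ and $\eta=\kappa/\sigma^2$. We have $\kappa\ge1/2$, and $b/\sqrt\kappa=\frac2\pi\cos(\beta/2)$ lies between two positive constants. So $\sigma\to\infty$ and $\eta\to0$ as $\ell\to\infty$, uniformly in $\gamma$. All the estimates below are uniform for this reason.

Fix a real $\chi\in C_c^\infty(0,\infty)$ with $\int_0^\infty\chi^2\,dx=1$. Let $S\propto\sum_k\chi(k/\sigma)\zeta^k$, with $\|S\|=1$. Parseval's identity and Riemann sums give
$$\int\operatorname{Re}(\zeta S'\overline S)=\sigma\Big(\int_0^\infty x\chi^2\,dx+o(1)\Big),\qquad d=\eta\Big(\int_0^\infty\chi'^2\,dx+o(1)\Big).$$
They also give $\|S'\|=O(\sigma)$, and $\|(1-w)^jS\|=\kappa^j\|(1-\zeta)^{2j}S\|=O(\eta^j)$ for $j=1,2$.

On the circle we have $|vw^2-1|\le2(1-w)+(1-w)^2$. By Cauchy–Schwarz, $Z=1+O(\eta)$, and inserting the weight $vw^2$ changes $\int\operatorname{Re}(\zeta S'\overline S)$ by $O(\sigma\eta)$. Since $ab\eta=\sigma$, Lemma 7 gives
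$$m(\mu)\le ab+\sigma\Big(\int_0^\infty(\chi'^2+x\chi^2)\,dx+o(1)\Big).$$
Also $\delta=O(\eta)$, so for large $\ell$ the error is at most $e^{-\ell}$, as before.

The infimum of the last integral over $\chi$ is the lowest Dirichlet eigenvalue of $-d^2/dx^2+x$ on $(0,\infty)$. This eigenvalue is $\alpha$, with positive eigenfunction $\mathrm{Ai}(x-\alpha)$. By (13), $ab\le4a/(\pi\gamma)$ and $\sigma\le(16a/\pi)^{1/3}/\gamma$. The upper bound follows.

*Lower bound in (a).* Suppose $r(P_0^\mu)\le e^{-\ell}$ for all finite irreducible $P$ with $\gamma(P)\ge\gamma$. We now use (4) with a different angle, namely
$$\beta=2\pi/D,\qquad D=\lfloor\pi(2-\gamma)/\gamma\rfloor\ge9 .$$
Then $\tau=\tan(\pi/D)\ge\gamma/(2-\gamma)$. Using $\cot y\ge1/y-y/2$ on $(0,\pi/2)$, we also get
$$\frac1\tau\ge\frac2\gamma-1-\frac1\pi-\frac\pi{18}\ge2\Big(\frac1\gamma-\frac34\Big). \tag{14}$$

Let $\Omega=\{z:|z|<1,\ |1-z|<\tau|1+z|\}$. Apart from the two corners $e^{\pm i\beta}$, its boundary has two parts. One is an arc of the unit circle, on which $\operatorname{Re}W=0$. The other is an arc $\Gamma$ inside the disc, on which $\operatorname{Re}W=1$.

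For $z\in\Gamma$ we have $|1-z|=\tau|1+z|\ge\tau(2-|1-z|)$. So $|1-z|\ge2\tau/(1+\tau)\ge\gamma$. By (7), we also have $2\operatorname{Re}z=(1+|z|^2)\cos\beta$, whence $|\arg z|\le\beta$ and $\operatorname{Re}z\le\cos\beta$. Therefore $z$ or $\bar z$ lies in $\Delta_D$, and Proposition 2 gives $|f_\mu(z)|\le e^{-\ell}$.

The bounded holomorphic function $f_\mu e^{\ell W}$ thus has modulus at most $1$ on $\partial\Omega$, except possibly at the two corners. By the maximum principle,
$$|f_\mu(z)|\le e^{-\ell\operatorname{Re}W(z)},\qquad z\in\Omega. \tag{15}$$
Both sides tend to $1$ as $z\uparrow1$ along the real axis. Comparing derivatives there and using (8), we get
$$m(\mu)\ge n_0:=\frac{2\ell}{\pi\tau}.$$
Together with (14), this proves the lower bound in (a).

*Lower bound in (b).* Put $\sigma_0=(2\ell(1+\tau^2)/\pi)^{1/3}/\tau$. We claim that every $\mu$ as above satisfies
$$m(\mu)\ge n_0+(\alpha-o(1))\,\sigma_0,$$
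uniformly in $\gamma$. Since $\sigma_0\ge(16\ell/\pi)^{1/3}/(2\tau)$, this claim and (14) finish the proof.

Suppose the claim fails. Then there are $c<\alpha$ and a sequence $(\gamma_j,\ell_j,\mu_j)$ with $\ell_j\to\infty$ such that $\mathbf EY_j\le c$. Here $Y_j=(T_j-n_0)/\sigma_0$ with $T_j\sim\mu_j$, and we suppress the index $j$ on $\ell$, $\tau$, $n_0$ and $\sigma_0$.

Uniformly in $0<\tau\le1$, as $y\to0$,
$$W(e^{-2\tau y})=\frac4\pi\arctan\frac{\tanh(\tau y)}\tau=\frac4\pi\Big(y-\frac{1+\tau^2}3y^3+O(|y|^5)\Big).$$
Fix $s$ with $\operatorname{Re}s>0$, and take $y=s/(2\tau\sigma_0)=O(\ell^{-1/3})$. For large $j$, the point $e^{-s/\sigma_0}$ lies in $\Omega$, and
$$\ell\,W(e^{-s/\sigma_0})=\frac{n_0s}{\sigma_0}-\frac{s^3}{12}+O(\ell^{-2/3}).$$
By (15),
$$\limsup_{j\to\infty}|\mathbf Ee^{-sY_j}|\le|e^{s^3/12}|. \tag{16}$$

Taking $s=1$ shows that the negative parts of the $Y_j$ are uniformly integrable. Since $\mathbf EY_j\le c$, the sequence is bounded in $L^1$, and so a subsequence converges in law to some $Y$. By Fatou's lemma for the positive parts, $Y$ is integrable and $\mathbf EY\le c$.

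Applying (16) at $2\operatorname{Re}s$ shows that $e^{-sY_j}$ is bounded in $L^2$. So $\mathbf Ee^{-sY_j}\to\mathbf Ee^{-sY}$ along the subsequence. Thus $Y$ satisfies the hypotheses of Lemma 8, and $\mathbf EY\ge\alpha>c$. This is a contradiction. ∎
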